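# Undetectable Drift and the Embedding Problem for VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning with drifting distributions are often stated in terms of the discrepancy because, unlike the $L_1$ distance, it can be estimated from finite samples. We prove that, without independence or without uniform convergence, no convex pseudo-metric with this property can replace the $L_1$ distance in general. We construct a single hypothesis set of VC-dimension 2 such that, for every such metric, there are noise-free stationary Markov chains with arbitrarily small drift on which every algorithm errs with probability close to $1/2$ for arbitrarily long. For independent examples, we prove the same for a multiclass hypothesis set that is learnable at rate $1/m$. Both sets can be tracked under $L_1$ drift. As an application, we settle the embedding problem of sample compression: for every $d$, some class of VC-dimension 2 is contained in no extremal class, and hence in no maximum class, of VC-dimension $d$.

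## 1 Introduction

A learner in a changing environment can rely on past examples only if the distribution moves slowly, and any guarantee depends on how that movement is measured. The measure should be strong enough that slow drift makes learning possible. It should also be weak enough to be estimated from data, so that the assumption can be checked and used by an algorithm.

Following Helmbold and Long [13], the classical analyses of Bartlett [2], Barve and Long [3] and Long [19] used the $L_1$ distance, which has only the first property. Mohri and Muñoz Medina [22] showed that the *discrepancy*, which originates in change detection and domain adaptation [15, 20], has both. For VC-dimension $d$ and drift $\Delta$ per step, they obtained the tracking error $O((d\Delta)^{1/3})$. Later work removed the need to know the drift [21] and proposed less conservative measures for regression [6].

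The analysis of [22] rests on two assumptions: the examples are independent, and the losses converge uniformly. Its extensions to dependent data pay a price elsewhere. Kuznetsov and Mohri [16] keep the discrepancy but use sequential complexities, which the VC-dimension does not control. Hanneke and Yang [11] keep the VC-dimension but assume $\beta$-mixing, which is again an $L_1$ condition. In a related model, Blanchard and Kpotufe [4] show that constraints on disagreement regions suffice against an oblivious adversary. One might hope to remove the two assumptions by choosing a better divergence, such as the discrepancy of a much richer class, a kernel distance or a transport distance.

We show that no such choice exists. Our results apply to every bounded convex pseudo-metric that can be estimated from a distribution-free number of samples, even one designed for the hypothesis set at hand. Section 4 keeps independence and gives a learnable multiclass hypothesis set that cannot be tracked under any of these metrics. Section 5, which contains the main result, keeps uniform convergence and gives a binary hypothesis set of VC-dimension 2 that cannot be tracked under any of them when the examples form a Markov chain. Both results rest on a construction from low-rank matrices (Section 3).

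The main result also answers a question that does not mention drift. Maximum classes have sample compression schemes of size equal to their VC-dimension [10], and so do the more general extremal classes [23]. A long-standing approach to compression is therefore to embed an arbitrary class in one of these while controlling the dimension. Rubinstein, Rubinstein and Bartlett [26] showed that embedding in a maximum class may double the dimension. Chase, Chornomaz, Hanneke, Moran and Yehudayoff [8] showed that an exponential increase may be needed, even for extremal classes. Their obstruction, the dual VC-dimension, cannot give more, and to our knowledge it has remained open whether any bound exists. Section 6 shows that none does, already for VC-dimension 2.

## 2 Preliminaries

We first fix the divergences and learning scenarios under study. The input space $\mathcal X$ and output space $\mathcal Y$ are countable, and the loss is the zero-one loss.

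**Definition 1.** A *divergence* on a countable set $\Omega$ is a pseudo-metric $\rho$ on the distributions over $\Omega$ that takes values in $[0,1]$ and is jointly convex: for all $\lambda\in[0,1]$,
$$\rho\big(\lambda P+(1-\lambda)P',\,\lambda Q+(1-\lambda)Q'\big)\le\lambda\rho(P,Q)+(1-\lambda)\rho(P',Q').$$
It is *$(n,\epsilon)$-estimable* if there is a function $\hat\rho\colon\Omega^{2n}\to[0,1]$ such that, for all $P$ and $Q$,
$$\mathbb E_{P^n\otimes Q^n}\,\big|\hat\rho-\rho(P,Q)\big|\le\epsilon .$$
It is *estimable* if for every $\epsilon>0$ it is $(n,\epsilon)$-estimable for some $n$.

For any family $G$ of functions with values in $[0,1]$, the quantity $\sup_{g\in G}|\mathbb E_Pg-\mathbb E_Qg|$ is a divergence. It is estimable whenever the Rademacher complexity of $G$ tends to zero uniformly over distributions. Up to scaling, this covers maximum mean discrepancies with bounded kernels and the Wasserstein-1 distance on totally bounded spaces. It also covers the two discrepancies of [22],
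$$\mathrm{disc}_{\mathcal Y}(P,Q)=\sup_{h\in H}\big|P(h(x)\ne y)-Q(h(x)\ne y)\big|,$$
$$\mathrm{disc}(P,Q)=\sup_{h,h'\in H}\big|P(h\ne h')-Q(h\ne h')\big|,$$
for every binary $H$ of finite VC-dimension $d$. These are $(n,C\sqrt{d/n})$-estimable for a universal constant $C$. The total variation distance $\frac12L_1$ is a divergence, but it is not estimable on an infinite set.

We write $\phi P$ for the image of $P$ under a map $\phi$. If $\rho$ is an $(n,\epsilon)$-estimable divergence, so is its *pullback* $(P,Q)\mapsto\rho(\phi P,\phi Q)$.

A process $(x_t,y_t)_{t\ge1}$ is *realizable* if there is a fixed target $h^*\in H$ with $y_t=h^*(x_t)$ for all $t$. We consider only this favorable case, which strengthens the lower bounds. Let $D_t$ be the conditional distribution of $(x_t,y_t)$ given the earlier examples. In the *independent scenario*, that of [22], the $D_t$ are deterministic. In the *dependent scenario* they may depend on the past. At time $t$, an algorithm predicts $y_t$ from $x_t$ and the earlier examples. It may be randomized and need not predict with a member of $H$.

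**Definition 2.** An algorithm *$(\Delta,\epsilon)$-tracks $H$ under $\rho$* if there is a time $t_0$ such that its probability of error is at most $\epsilon$ at every time $t>t_0$, on every realizable process with $\rho(D_t,D_{t+1})\le\Delta$ almost surely for all $t$.

Under the $L_1$ distance, learnability implies tracking in both scenarios. This follows from a standard comparison with an i.i.d. sample, as in [2].

**Proposition 1.** *Suppose an algorithm has expected error at most $\epsilon_m$ after $m$ i.i.d. examples from any realizable distribution. Applied to the last $m$ examples, it $(\Delta,\epsilon_m+m^2\Delta)$-tracks $H$ under $\frac12L_1$.*

*Proof.* Let $t>m$ and condition on the examples before time $t-m$. This fixes $D=D_{t-m}$, and $D_{t-m+j}$ is within total variation $j\Delta$ of $D$. By coupling one step at a time, the examples at times $t-m,\dots,t$ coincide with an i.i.d. sample from $D$, except with probability at most $\sum_{j\le m}j\Delta\le m^2\Delta$. ∎

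Our lower bounds take the following form.

**Definition 3.** A finite indexed family of realizable processes is *$T$-hard* for $(H,\rho)$ if:

1. in each process, $\rho(D_s,D_t)\le1/T$ almost surely for all $s,t$;
2. when the process is chosen uniformly from the family, every algorithm errs with probability at least $1/2-1/T$ at each time $t\le T$.

If $T$-hard families exist for all $T$, then no algorithm $(\Delta,\epsilon)$-tracks $H$ under $\rho$ for any $\Delta>0$ and $\epsilon<1/2$. The first condition bounds the divergence between any two times, which is more than Definition 2 requires.

## 3 Undetectable distributions

This section develops the two tools used in both scenarios. The first gives distributions of small support that every estimable divergence regards as nearly uniform. The second attaches labels that cannot be predicted along prescribed sequences.

### 3.1 Low-rank perturbations

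Sparse sets in general position would not serve. They form a class of small VC-dimension, and that class itself separates each of them from the uniform distribution. We use an algebraic construction instead.

Given integers $n,J\ge1$ and $\epsilon\in(0,1)$, fix an integer $k$ with $2^{2n-k}\le\epsilon$ and an odd prime $q\ge1+1/\epsilon$. Set $r=2^k$ and $M=2^Jr$. Let $V=V(n,\epsilon,J)$ be the set of $M\times M$ matrices over $\mathbb F_q$, whose elements we call *states*. Let $N=|V|$, and let $U$ be the uniform distribution on $V$.

Let $B\subset V$ be the set of matrices of rank exactly $r$, and let $\mu_v$ be the uniform distribution on $v+B$. Each member of $B$ is the product of an $M\times r$ and an $r\times M$ matrix, so
$$q-1\le|B|\le q^{2rM}=N^{2/2^J}.\tag{1}$$

**Lemma 1.** *Every $(n,\epsilon)$-estimable divergence $\rho$ on $V$ satisfies*
$$\mathbb E_{v\sim U}\,\rho(\mu_v,U)\le(3J+1)\epsilon .$$

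*Proof.* Let $\mu_v^s$ be the distribution of $v$ plus a uniform matrix of rank $s$. We show that, for $s=2^l$ with $k<l\le k+J$,
$$\mathbb E_{v\sim U}\,\rho(\mu_v^{s/2},\mu_v^{s})\le3\epsilon.\tag{2}$$

*Encoding an inner product in a rank.* Index the standard basis of $\mathbb F_q^s$ by $u\in\mathbb F_2^l$. For $a,b\in\mathbb F_2^l$, define $s\times s$ matrices by
$$S_a\mathbf e_u=\mathbf e_{u+a},\qquad C_b\mathbf e_u=(-1)^{\langle b,u\rangle}\mathbf e_u .$$
For $a\neq0$, the matrix $C_b-S_a$ splits into $s/2$ blocks, one for each pair $\{u,u+a\}$:
$$\begin{pmatrix}(-1)^{\langle b,u\rangle}&-1\\-1&(-1)^{\langle b,u+a\rangle}\end{pmatrix}.$$
Each block is nonzero and has determinant $(-1)^{\langle a,b\rangle}-1$. Since $q$ is odd, $C_b-S_a$ has rank $s/2$ if $\langle a,b\rangle=0$, and rank $s$ otherwise. We pad these matrices with zeros to size $M\times M$.

*Using convexity.* Draw independently a uniform $W\in V$, uniform invertible matrices $A,A'\in V$, and a uniform nonzero $a\in\mathbb F_2^l$. Set
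$$\phi(b)=W+AC_bA',\qquad v=W+AS_aA'.$$
For $i\in\{0,1\}$, let $P_i$ be the image under $\phi$ of the uniform distribution on $\{b:\langle a,b\rangle=i\}$.

The matrix $v$ is uniform and independent of $(A,A',a)$, and $\phi(b)=v+A(C_b-S_a)A'$. Multiplying a fixed matrix on both sides by independent uniform invertible matrices gives a uniform matrix of the same rank. Hence $\mathbb E[P_0\mid v]=\mu_v^{s/2}$ and $\mathbb E[P_1\mid v]=\mu_v^s$. Joint convexity gives
$$\mathbb E\,\rho(\mu_v^{s/2},\mu_v^s)\le\mathbb E\,\rho(P_0,P_1).\tag{3}$$

*Using estimability.* Now fix $(W,A,A')$, which fixes $\phi$ and leaves $a$ uniform among nonzero vectors. Given $a$, draw $b_1,\dots,b_n$ uniformly from $\{\langle a,b\rangle=0\}$ and $b_{n+1},\dots,b_{2n}$ uniformly from $\{\langle a,b\rangle=1\}$, all independently.

A linearly independent tuple $(b_1,\dots,b_{2n})$ is compatible with exactly $2^{l-2n}$ vectors $a$, all nonzero. Its probability is therefore
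$$\frac{2^{l-2n}}{2^l-1}\,2^{-2n(l-1)}\ \ge\ 2^{-2nl}.$$
A uniform tuple is linearly dependent with probability at most $2^{2n-l}\le\epsilon$. Thus the law of $(b_1,\dots,b_{2n})$ is within total variation $\epsilon$ of uniform.

For a uniform tuple, the two halves of $(\phi(b_1),\dots,\phi(b_{2n}))$ are independent samples from the same distribution, so $\hat\rho$ has mean at most $\epsilon$. For the actual tuple, its mean is then at most $2\epsilon$. Given $a$, the actual halves are samples from $P_0$ and $P_1$. Therefore
$$\mathbb E_a\,\rho(P_0,P_1)\le\mathbb E\,\hat\rho+\epsilon\le3\epsilon,$$
which together with (3) proves (2).

*Reaching the uniform distribution.* A uniform matrix is singular with probability $p\le\sum_{i\ge1}q^{-i}\le\epsilon$. Thus $U=(1-p)\mu_v^M+p\nu$ for some distribution $\nu$, and convexity gives $\rho(\mu_v^M,U)\le\epsilon$. Adding this to the $J$ inequalities (2) and applying the triangle inequality proves the lemma. ∎

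It is easy to tell $\mu_v$ from $U$ when $J$ is large, since two draws from $\mu_v$ differ by a matrix of rank at most $2r$. The lemma says that no estimable divergence can reflect this difference. The matrices $S_a$ and $C_b$ are the usual Pauli matrices. The telescoping is a hybrid argument, similar in spirit to Lafforgue's proof of strong property (T) [17].

### 3.2 Hidden labels

Let $\mathcal W$ be a finite set of nonempty sequences of states, none of which repeats a state. For $\theta\in\{0,1\}^{\mathcal W}$ and $z\in V$, define an example $e_\theta(z)=(x_\theta(z),y_\theta(z))$ by
$$x_\theta(z)=\big(z,\ (\theta_w)_{w\not\ni z}\big),\qquad y_\theta(z)=\sum_{w\text{ ends at }z}\theta_w\pmod 2 .$$
The input at $z$ reveals the bits of all sequences that avoid $z$, as in replicated secret sharing [14].

**Lemma 2.**

*(a) Let $w=(z_1,\dots,z_t)\in\mathcal W$ and let $\theta$ be uniform. Then $y_\theta(z_t)$ is a uniform bit, independent of $\big(e_\theta(z_1),\dots,e_\theta(z_{t-1}),x_\theta(z_t)\big)$.*

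*(b) We have $x_\theta(z)=x_{\theta'}(z)$ if and only if every $w$ with $\theta_w\ne\theta'_w$ contains $z$.*

*(c) If $y_\theta(z)\ne y_{\theta'}(z)$, then some $w$ with $\theta_w\ne\theta'_w$ ends at $z$.*

*Proof.* The bit $\theta_w$ appears in no $x_\theta(z_i)$, because $w$ contains $z_i$. It appears in no $y_\theta(z_i)$ with $i<t$, because $z_i\neq z_t$. It is a summand of $y_\theta(z_t)$. This proves (a). Parts (b) and (c) follow directly from the definitions. ∎

## 4 Independent scenario

We begin with the sampling model of [22]. When the losses converge uniformly, the results of that paper show that the discrepancy suffices for tracking. Learnability alone is not enough, for the discrepancy or for any estimable divergence.

**Theorem 1.** *There is a countable multiclass hypothesis set $H$ with the following properties.*

*(a) Some algorithm has expected error at most $1/(m+1)$ after $m$ i.i.d. examples from any realizable distribution.*

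*(b) For every estimable divergence $\rho$ on $\mathcal X\times\mathcal Y$ and every $T$, there is a $T$-hard family of independent processes for $(H,\rho)$. The same family is $T$-hard for the discrepancies $\mathrm{disc}$ and $\mathrm{disc}_{\mathcal Y}$ of $H$.*

*Proof.* For each pair $(T,n)$ we build a finite *component*. Let $\epsilon=1/(20T^3)$ and $V=V(n,\epsilon,3)$, so that $M=8r$ and $q>2T$. Let $I$ be the identity matrix. Write $z\prec z'$ if $z'-z-jI$ has rank at most $2r$ for some $j\in\{1,\dots,T\}$.

We cannot have both $z\prec z'$ and $z'\prec z$, since a nonzero multiple of $I$ would then have rank at most $4r$. In particular, $z\prec z$ never holds. Let $\mathcal W$ consist of the sequences of length at most $T$ with $z_i\prec z_j$ for all $i<j$.

The inputs of the component are the points $x_\theta(z)$, and $\mathcal X$ is the disjoint union of the components. As in the examples of Daniely and Shalev-Shwartz [9], we give each $\theta$ of each component a private label outside $\{0,1\}$, called its *name*. Define $g_\theta(x_\theta(z))=y_\theta(z)$ for all $z$, and let $g_\theta$ output its name at every other input. Let $H$ be the set of all $g_\theta$.

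(a) Fix an enumeration of $H$. At an input $x$, predict with the first hypothesis that is consistent with the sample and takes a value in $\{0,1\}$ at $x$. If there is none, use the first consistent hypothesis. By the leave-one-out argument [12], it suffices to show that, among any $m+1$ examples labeled by $g_\theta$, at most one is mispredicted from the others.

If some example is labeled with the name of $\theta$, it identifies the target, so every other example is predicted correctly. Otherwise the examples are $e_\theta(z_1),\dots,e_\theta(z_{m+1})$. A mistake at index $i$ then comes from a hypothesis $g_{\theta'}$ that is binary on all these inputs and wrong only at index $i$. Hence:

- $x_{\theta'}(z_j)=x_\theta(z_j)$ for all $j$;
- $y_{\theta'}(z_i)\ne y_\theta(z_i)$;
- $z_j\ne z_i$ for $j\ne i$.

By Lemma 2(b,c), some member of $\mathcal W$ contains every $z_j$ and ends at $z_i$. Thus $z_j\prec z_i$ for all $j\ne i$, which can hold for at most one $i$.

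(b) Choose $n$ such that $\rho$ is $(n,\epsilon)$-estimable for $\epsilon=1/(20T^3)$, and use the component $(T,n)$. For each pair $(\theta,v)$, consider the independent process with $D_t=e_\theta\mu_{v+tI}$ for $t\le T$ and $D_t=D_T$ afterwards.

Let $(\theta,v)$ be uniform. The underlying states are independent of $\theta$, and $(z_1,\dots,z_t)\in\mathcal W$ for all $t\le T$. By Lemma 2(a), every algorithm errs with probability at least $1/2$ at each such time.

Lemma 1, applied to the pullback of $\rho$ under $e_\theta$, gives $\mathbb E_v\,\rho(D_t,e_\theta U)\le10\epsilon$. By Markov's inequality and a union bound, the fraction of pairs $(\theta,v)$ with $\rho(D_t,e_\theta U)>1/(2T)$ for some $t$ is at most $20T^2\epsilon=1/T$. For those pairs, replace the process by i.i.d. draws from $e_\theta U$. The resulting family is $T$-hard for $\rho$.

Finally, take two distinct hypotheses. One of them is not the target $g_\theta$. By Lemma 2(b), it outputs its name at $x_\theta(z)$ for all but at most $T$ states $z$, and the two hypotheses disagree at those inputs. Each $D_t$ is uniform on at least $|B|\ge1/\epsilon$ examples, so the probability of disagreement always lies in $[1-T\epsilon,1]$. Since the target belongs to $H$, we obtain $\mathrm{disc}_{\mathcal Y}(D_s,D_t)\le\mathrm{disc}(D_s,D_t)\le1/T$. ∎

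By Proposition 1, this hypothesis set can be tracked under $L_1$ drift with an error that vanishes with $\Delta$.

## 5 Dependent scenario

We now turn to binary classification. The difficulty is to keep the VC-dimension bounded while the hidden sequences grow long. We do so by alternating low-rank perturbations with a random permutation.

Fix $T$ and $n$, and set
$$J=\lceil\log_2(56T)\rceil,\qquad\kappa=\frac1{3T^2},\qquad\epsilon_T=\frac{\kappa^2}{3J+1},\qquad V=V(n,\epsilon_T,J).$$
Given a permutation $\pi$ of $V$, write $z\to z'$ if $z'\in\pi(z+B)$. Given also a set of *good* states, let $\mathcal W$ be the set of all sequences $z_1\to\dots\to z_t$ of good states with $1\le t\le T$.

**Lemma 3.** *The permutation and the good states can be chosen so that at least $(1-\kappa)N$ states are good and:*

*(a) no member of $\mathcal W$ repeats a state;*

*(b) there are no three distinct states such that every two of them are the endpoints of a member of $\mathcal W$ that avoids the third.*

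*Proof.* Form a bipartite multigraph on two copies $V^+$ and $V^-$ of $V$. Join $z^+$ to $u^-$ by a *step edge* whenever $u\in z+B$. For each $z$, also join $(\pi^{-1}z)^-$ to $z^+$ by an edge called the *link* of $z$. Then $z\to z'$ means that a step edge joins the positive end of the link of $z$ to the negative end of the link of $z'$.

Call $z$ *bad* if the two ends of its link are joined by a walk of length at most $6T$ that does not use this link. Call it good otherwise.

Let $\pi$ be uniformly random, so that the links form a uniform perfect matching. Fix $z$ and run a breadth-first search from $z^+$ to depth $6T$. The search uses only step edges at $z^+$ and exposes the link at every other vertex reached. It halts if an exposed link ends at $z^+$, which must happen if $z$ is bad. By (1), the number of vertices reached is at most
$$(|B|+1)^{6T+1}\le|B|^{14T}\le N^{28T/2^J}\le\sqrt N .$$
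Given the earlier links, each newly exposed link ends at $z^+$ with probability at most $1/(N-\sqrt N)$. Hence $z$ is bad with probability at most $1/(\sqrt N-1)\le1/(q-1)\le\kappa$. Fix a permutation with at most $\kappa N$ bad states.

(a) Suppose a member of $\mathcal W$ returns to a state $z$. Its portion from $z$ to the first return gives a walk of length at most $2T$ between the ends of the link of $z$, and this walk avoids that link. So $z$ is bad, a contradiction.

(b) Three such sequences orient the sides of a triangle. In any orientation of a triangle, some vertex has one incoming and one outgoing side. We may therefore name the states $a,b,c$ so that one sequence runs from $a$ to $b$ and another from $b$ to $c$. The third joins $a$ and $c$ and avoids $b$.

Take the step edges of the three sequences and the links of all their states other than $b$. These form a connected graph with at most $6T$ edges that contains both ends of the link of $b$. So $b$ is bad, a contradiction. ∎

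Apply the construction of Section 3.2 to this $\mathcal W$. Let $h_\theta$ be the indicator function of $\{x_\theta(z):y_\theta(z)=1\}$, so that $h_\theta(x_\theta(z))=y_\theta(z)$ for every $z$. Let $H_{T,n}$ be the set of all $h_\theta$, on the finite domain formed by all the points $x_\theta(z)$.

**Lemma 4.** *There are no three inputs on which $H_{T,n}$ realizes all of the patterns $111$, $110$, $101$ and $011$. In particular, its VC-dimension is at most $2$.*

*Proof.* Suppose there are, and let $h_\theta$ realize $111$. The inputs are then $x_\theta(a),x_\theta(b),x_\theta(c)$ for distinct states $a,b,c$. Let $h_{\theta'}$ realize $110$. By Lemma 2(b), every $w$ with $\theta_w\ne\theta'_w$ contains $a$ and $b$.

Since $h_{\theta'}(x_\theta(c))=0$, either $x_{\theta'}(c)\ne x_\theta(c)$ or $y_{\theta'}(c)\ne y_\theta(c)$. By Lemma 2(b,c), one of these sequences $w$ avoids $c$ or ends at $c$. As $w$ repeats no state, in both cases its portion between $a$ and $b$ is a member of $\mathcal W$ that avoids $c$. The patterns $101$ and $011$ give the same conclusion for the other two pairs, contradicting Lemma 3(b). ∎

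**Proposition 2.** *For every $(n,\epsilon_T)$-estimable divergence $\rho$, there is a $T$-hard family for $(H_{T,n},\rho)$ consisting of stationary Markov chains.*

*Proof.* The *reference chain* on $V$ starts from $U$ and moves from $z$ according to $K_z=\pi\mu_z$. It is stationary. For each $\theta$, we modify it at a few states.

Let $\delta(z)=\rho(e_\theta K_z,e_\theta U)$. Since $\pi U=U$, Lemma 1 applied to the pullback of $\rho$ under $e_\theta\circ\pi$ shows that the mean of $\delta$ is at most $\kappa^2$. Let $F_\theta$ consist of $\lceil\kappa N\rceil$ states with the largest values of $\delta$. Then $|F_\theta|\le2\kappa N$, because $N\ge q\ge1/\kappa$. The average of $\delta$ over $F_\theta$ is at most $\kappa$, and hence $\delta\le\kappa$ outside $F_\theta$.

For each $z\in F_\theta$, replace $K_z$ by $|F_\theta|^{-1}\sum_{z'\in F_\theta}K_{z'}$. This preserves the sum of the transition distributions, so $U$ remains stationary. Start the modified chain from $U$, and let the process indexed by $\theta$ be $(e_\theta(z_t))_{t\ge1}$.

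Because $e_\theta$ is injective, this process is a stationary Markov chain, and its target is $h_\theta$. Using convexity at the states of $F_\theta$, we have $\rho(D_t,e_\theta U)\le\kappa$ at all times. Thus $\rho(D_s,D_t)\le2\kappa\le1/T$.

Now let $\theta$ be uniform. The reference chain is independent of $\theta$, and its first $T$ states are all good with probability at least $1-T\kappa$. By Lemma 2(a), an algorithm run on its examples errs with probability at least $(1-T\kappa)/2$ at each time $t\le T$.

For each $\theta$, the reference and modified chains can be coupled to agree up to time $T$ unless the former visits $F_\theta$. This has probability at most $2T\kappa$. The probability of error on the modified chain is therefore at least $\frac12-\frac52T\kappa\ge\frac12-\frac1T$. ∎

Combining these finite hypothesis sets gives our main theorem.

**Theorem 2.** *There is a countable binary hypothesis set $H$ of VC-dimension at most $2$ such that, for every estimable divergence $\rho$ and every $T$, some family of stationary Markov chains is $T$-hard for $(H,\rho)$. Consequently, no algorithm $(\Delta,\epsilon)$-tracks $H$ under any estimable divergence, for any $\Delta>0$ and $\epsilon<1/2$.*

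*Proof.* Place the sets $H_{T,n}$ on disjoint domains, extend each hypothesis by zero, and let $H$ be their union. Three inputs labeled $111$ by some hypothesis lie in one domain, and only hypotheses of that domain are nonzero on them. Lemma 4 therefore bounds the VC-dimension of $H$ by $2$. Given $\rho$ and $T$, choose $n$ such that $\rho$ is $(n,\epsilon_T)$-estimable, and apply Proposition 2. ∎

The hypothesis set is fixed before the divergence. Thus $\rho$ may be the discrepancy of any class of finite VC-dimension containing $H$, however large. By convexity, the divergence between $D_t$ and any mixture of earlier conditional distributions is also at most $1/T$. The sequential complexity in bounds such as those of [16] therefore cannot be traded for the VC-dimension by strengthening the discrepancy, as long as it remains an estimable divergence. By Proposition 1, $H$ can nevertheless be tracked under the $L_1$ distance.

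## 6 Embedding in extremal classes

We now apply Proposition 2 to the embedding problem. Let $\mathcal X$ be finite and let $E\subseteq\{0,1\}^{\mathcal X}$. For $Z\subseteq\mathcal X$, a *$Z$-cube* is a set of $2^{|Z|}$ functions that agree outside $Z$. The class $E$ is *extremal*, also called ample or lopsided, if it contains a $Z$-cube for every set $Z$ that it shatters.

Maximum classes, which attain equality in Sauer's lemma, are extremal. Restrictions of extremal classes are extremal, so enlarging the domain does not make an embedding easier. We use the following classical property [18, 5, 1]; see also [7].

**Fact 1.** *Let $E$ be extremal. Suppose that $c$ and $\bar c$ agree on $Z$ and that each lies in a $Z$-cube contained in $E$. Then there is a sequence $c=c_0,c_1,\dots,c_l=\bar c$ that changes the values on $\{c\ne\bar c\}$ one at a time, each exactly once, and in which every $c_i$ lies in a $Z$-cube contained in $E$.*

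For each $Z$ shattered by $E$, fix a $Z$-cube $Q_Z\subseteq E$. Let $\Lambda(x_1,\dots,x_m)$ be the union of the cubes $Q_Z$ over the shattered sets $Z\subseteq\{x_1,\dots,x_m\}$. This list has at most $3^m$ members.

**Lemma 5.** *Let $E$ be extremal of VC-dimension at most $d$, let $h\in E$, and let $\beta>0$. Suppose that, almost surely,*
$$|D_t(c\ne c')-D_1(c\ne c')|\le\beta/2\quad\text{for all }t\text{ and all }c,c'\in E.$$
*Then, with probability at least $1-2d/(\beta m)$, some $\bar c\in\Lambda(x_1,\dots,x_m)$ satisfies $D_1(\bar c\ne h)\le(d+1)\beta$.*

*Proof.* For the analysis only, we maintain a pair $(Z,c)$, initially $(\emptyset,h)$, such that:

- $Z$ consists of inputs already observed;
- $c$ lies in a $Z$-cube contained in $E$;
- $D_1(c\ne h)\le\beta|Z|$.

The set $Z$ is shattered, so $|Z|\le d$. Let $\bar c$ be the member of $Q_Z$ that agrees with $c$ on $Z$. If $D_1(c\ne\bar c)\le\beta$, we stop, and $\bar c$ has the required property.

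Otherwise, take the sequence of Fact 1 and the least $j$ with $D_1(c\ne c_j)>\beta$. These depend only on the past, so the next input $x_t$ falls in $\{c\ne c_j\}$ with conditional probability at least $\beta/2$. If it does not, we keep the pair unchanged.

If it does, then $x_t$ is the point at which $c_{i-1}$ and $c_i$ differ, for some $i\le j$. Their two $Z$-cubes together form a $(Z\cup\{x_t\})$-cube. By the minimality of $j$, we have $D_1(c\ne c_{i-1})\le\beta$. We move to the pair $(Z\cup\{x_t\},c_{i-1})$, which satisfies the three conditions.

There are at most $d$ moves, and each round before stopping produces one with conditional probability at least $\beta/2$. The expected number of such rounds is thus at most $2d/\beta$. Markov's inequality completes the proof. ∎

**Theorem 3.** *For every $d\ge1$, there is a finite class $H$ of VC-dimension at most $2$ that is contained in no extremal class of VC-dimension at most $d$. Moreover, for every such extremal class $E$, some $h\in H$ is not of the form $x\mapsto\Phi(c_1(x),\dots,c_d(x))$ with $c_1,\dots,c_d\in E$ and $\Phi\colon\{0,1\}^d\to\{0,1\}$.*

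*Proof.* It suffices to prove the second statement. Set
$$\beta=\frac1{16d(d+1)},\qquad m=\frac{32d^2}{\beta},\qquad L=2^{2^d}3^{dm}.$$
Choose $m'$ with $2Le^{-m'/512}\le1/16$, and let $T=m+m'+1$. Then $1/T\le\beta/2$.

For a class $E$ of VC-dimension at most $d$, let $E^*\supseteq E$ be the class of all functions $\Phi(c_1,\dots,c_d)$. By Sauer's lemma, its VC-dimension is bounded by a function of $d$. Hence there is an $n$, depending only on $d$, such that the discrepancy $\mathrm{disc}$ of every such $E^*$ is $(n,\epsilon_T)$-estimable. Take $H=H_{T,n}$.

Suppose that $H\subseteq E^*$ for some extremal $E$ of VC-dimension at most $d$, and let $\rho$ be the discrepancy of $E^*$. Proposition 2 gives a $T$-hard family for $(H,\rho)$. Consider the following algorithm.

1. After $m$ examples, list all functions $\Phi(c_1,\dots,c_d)$ with $c_1,\dots,c_d\in\Lambda(x_1,\dots,x_m)$. There are at most $L$ of them.
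2. Select a listed function $\hat h$ with the fewest mistakes on the next $m'$ examples.
3. Predict with $\hat h$ at time $T$.

Fix a process in the family and write its target as $h^*=\Phi^*(c_1^*,\dots,c_d^*)$. Apply Lemma 5 to each $c_i^*$. With probability at least $1-2d^2/(\beta m)=15/16$, some listed function $f$ satisfies
$$D_1(f\ne h^*)\le d(d+1)\beta=1/16.$$

Now condition on the first $m$ examples. Every listed $f$ belongs to $E^*$, as does $h^*$. Its conditional probability of error at each later time is therefore within $1/T$ of $D_1(f\ne h^*)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $15/16$, the empirical error of every listed $f$ in step 2 is within $1/32+1/T$ of $D_1(f\ne h^*)$.

When both events hold, $D_1(\hat h\ne h^*)\le1/8+2/T$, and so $D_T(\hat h\ne h^*)\le1/8+3/T$. The algorithm thus errs at time $T$ with probability at most $1/4+3/T$. Since $T>16$, this is less than $1/2-1/T$, contradicting the hardness of the family. ∎

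Theorem 3 rules out embeddings as a general route to sample compression, with any dependence on the dimension. It does not refute the sample compression conjecture, and the classes $H_{T,n}$ have compression schemes of bounded size [24].

The theorem also holds for intersection-closed classes. If an intersection of hypotheses realizes one of the four patterns of Lemma 4, then so does one of those hypotheses. Closing $H_{T,n}$ under intersections therefore keeps its VC-dimension at most 2. This conflicts with the assertion in [25], as we understand it, that intersection-closed classes of dimension $d$ embed in extremal classes of dimension at most $11d$. We have not re-examined that argument. The only property of extremal classes used in our proof is Fact 1.

## 7 Conclusion

For independent examples and hypothesis sets with uniform convergence, the discrepancy is both estimable and sufficient for tracking. We showed that if either assumption is removed, there are hypothesis sets for which no convex pseudo-metric has both properties, although the $L_1$ distance remains sufficient. The same construction shows that classes of VC-dimension 2 admit no extremal extensions of bounded dimension.

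Our hypothesis sets are artificial and very large, and we did not optimize their size. It remains to determine how fast the least dimension of an extremal extension can grow with the size of the domain, and to characterize the hypothesis sets for which some estimable divergence suffices. Lemma 1 uses both convexity and the triangle inequality, so measures of drift that give up one of them are not excluded.
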